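# The Minimax Residual of One-Shot Distributed PCA for Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wireless federated learning system is considered in which $N$ workers reduce their samples from dimension $d$ to dimension $k$ by one-shot distributed principal component analysis (PCA). The discarded variance can leave a floor in the gradient of the unreduced risk. The smallest worst-case spectral residual of any one-shot protocol is determined up to universal constants, for every decay of the spectrum and for unequal uplink budgets. With $td$ bits per worker, enough to describe $k$ vectors, the answer in terms of the global eigenvalues is
$$\lambda_{k+1}+\Big(\frac1t\sum_{i=k+1}^{k+N^2t}\lambda_i^2\Big)^{1/2}.$$
The scheme used by Dong et al. instead has a worst-case residual of order $\lambda_{k+1}+\dots+\lambda_{k+N}$. For flat spectra in high dimension, the best ratio to centralized PCA is exactly $N$, against $N+1$ for that scheme. For relative error $\epsilon$ in the Schatten-$p$ norm in high dimension, $\tilde\Theta(kdN^{\max\{0,\,p/2-2\}}/\epsilon)$ bits per worker are necessary and sufficient.

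## Nomenclature

| Symbol | Definition |
|---|---|
| **Scalars** | |
| $N$, $M$ | Number of workers, and number of samples per worker |
| $d$, $k$ | Original and reduced dimensions ($d_0$ and $\hat d_0$ in [1]) |
| $B_n=t_nd$ | Uplink budget of worker $n$, in bits |
| $\lambda_i$, $\mu_j$ | Global eigenvalues and residual eigenvalues |
| $\tau_i$ | Upper bound on $\lambda_{k+i}$ |
| $\mathcal R$ | Minimax residual |
| **Matrices** | |
| $A_n$, $A$ | Local and global datasets |
| $C_n$, $C$ | $A_nA_n^T$ and $AA^T=\sum_nC_n$ |
| $P$ | Projection onto the output subspace |

## I. Introduction

Dong et al. [1] reduce the uplink load of wireless federated learning by shrinking the samples before training starts. Each worker uploads $k$ scaled singular vectors once, and the server merges them into a $k$-dimensional subspace. The model is then trained on the projected samples.

The convergence theorems of [1] concern the risk on the projected samples, so they do not account for what the projection discards. We ask how much this PCA stage can discard, and how much every one-shot protocol must discard over the same uplinks.

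**Related works and motivations.** The Frobenius residual is well understood. Uploading $O(k/\epsilon)$ singular vectors gives relative error $\epsilon$ [2], [3]. One-way communication needs $\Omega(kd/\epsilon)$ bits [4], and a second round removes $1/\epsilon$ from the leading term [5]. Statistical guarantees for identically distributed samples appear in [6], [7].

The gradient floor depends on the spectral residual, for which less is known. With $t\ge2k$ vectors per worker, Frequent Directions [8] has additive error $O(t^{-1}\sum_{i>k}\lambda_i)$. Huang et al. [9] lower the total communication for this guarantee by sampling the local tails. The randomized range finder [10], applied to $C$, has residual $O(\lambda_{k+1}+(t^{-1}\sum_{i>k}\lambda_i^2)^{1/2})$. These bounds grow with $d$ when the spectrum decays slowly.

The closest lower bound is due to Price and Xun [11, Theorem 1.3]. They show that a mergeable summary needs $\Omega(d^2/R^2)$ bits to approximate the top eigenvector when $\lambda_1/\lambda_2=R$, extending a bound for linear sketches [12]. Their instance has $k=1$, a flat tail and equal budgets. Schatten-norm approximation has been studied in terms of matrix-vector products [13], [14]. To our knowledge, neither the one-shot limit for general spectra nor its dependence on $N$ in Schatten norms was known.

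**Contributions.**

- We find the worst-case residual of the PCA stage of [1] within a factor of three for every spectrum (Theorem 1).
- We find the minimax residual over all one-shot protocols, up to universal constants, for every spectrum and unequal budgets (Theorem 2). The lower bound allows arbitrary coding and shared randomness.
- We determine the exact optimal constant for flat spectra (Theorem 3).
- We determine the one-shot cost of relative error in every Schatten norm, up to one logarithm. The cost begins to grow polynomially with $N$ beyond $p=4$ (Theorem 4).

Several ingredients are borrowed. Hiding a common sample at a random position, and the resulting information bound, come from [11]. Separating local heads from local tails follows [9]. The sign estimator comes from one-bit compressed sensing [15], and selection by a small sketch follows [5]. The new ingredients are the matching allocation of eigenvalues to workers, the resolvent sketch in Theorem 3, and the use of Lemma 4 for rank reduction.

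**Organization and notations.** Section II collects preliminaries, and Section III gives the model. Section IV states the results, Section V evaluates them, and Section VI concludes. Proofs are in the appendices.

*Notations.* The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The eigenvalues $\lambda_i(X)$ of a positive semidefinite (PSD) matrix are in decreasing order and are padded with zeros. We write $\lambda_i=\lambda_i(C)$ and $x_+=\max\{x,0\}$. The matrix $[X]_r$ keeps the first $r$ terms of a fixed eigendecomposition of $X$.

## II. Preliminaries

### A. One-Shot Distributed PCA

The scheme of [2] has an oversampling parameter $s\ge1$. The version in [1] has $s=1$.

> **Algorithm 1: Merging truncated decompositions**
> 1. Worker $n$ uploads $k+s-1$ scaled singular vectors, which specify $[C_n]_{k+s-1}$.
> 2. The server outputs the span of the $k$ leading eigenvectors of $H=\sum_n[C_n]_{k+s-1}$.

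### B. Standard Facts

We use Weyl's inequalities, Cauchy interlacing and the following facts.

**(F1)** [16, Theorem II.13] Let $G$ be a standard Gaussian $a\times b$ matrix with $b\le a$. Then $\mathbb E\|G\|\le\sqrt a+\sqrt b$. Each of the events $\|G\|>\sqrt a+\sqrt b+x$ and $\sigma_{\min}(G)<\sqrt a-\sqrt b-x$ has probability at most $e^{-x^2/2}$.

**(F2)** For $\eta\le1$, the unit ball of an $m$-dimensional normed space has an $\eta$-net of size at most $(3/\eta)^m$. Apply this to a factor of a $d\times d$ PSD matrix of rank at most $k$ and norm at most one. Then $\lceil kd\log_2(3/\eta)\rceil$ bits specify a matrix of the same kind within $2\eta$ of it.

**(F3)** (Donsker–Varadhan) If $V'$ is an independent copy of $V$, then $\mathbb E\,h(V,Y)\le I(V;Y)+\ln\mathbb E\,e^{h(V',Y)}$. Information is measured in nats.

## III. System Model and Problem Description

### A. Problem Description

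There are $N\ge2$ workers, and worker $n$ holds $A_n\in\mathbb R^{d\times M}$. We take $M\ge d$, so every PSD matrix can occur as $C_n$. For a subspace $\mathcal U$ with projection $P$, the residual eigenvalues are
$$\mu_j=\mu_j(\mathcal U)=\lambda_j\big((I-P)C(I-P)\big).$$
They are also the eigenvalues of the quadratic form $y\mapsto\operatorname{dist}(Ay,\mathcal U)^2$. If $\dim\mathcal U\le k$, interlacing gives
$$\lambda_{k+j}\le\mu_j\le\lambda_j. \tag{1}$$
Centralized PCA attains the left side. We call $\mu_1$ the *residual*.

To see its role in training, consider a network with a linear first layer $W$ and other parameters $\vartheta$. Its risk is $F(W,\vartheta)=\frac1{NM}\sum_i\ell_i(Wa_i,\vartheta)$. Let $U$ be an orthonormal basis of $\mathcal U$. The algorithms of [1] train $f(\hat W,\vartheta)=F(\hat WU^T,\vartheta)$.

Let $\Delta$ have the gradients of the $\ell_i$ in their first argument as columns. Then $\nabla_WF=\Delta A^T/(NM)$ and $\nabla_{\hat W}f=(\nabla_WF)U$. If these columns have mean squared norm at most one, then
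$$\|\nabla F\|^2=\|\nabla f\|^2+\frac{\|\Delta A^T(I-P)\|_F^2}{(NM)^2}\le\|\nabla f\|^2+\frac{\mu_1}{NM}. \tag{2}$$
Linear losses aligned with a top right-singular vector of $(I-P)A$ give equality. The theorems of [1] control the first term of (2). We study the second.

### B. Signal Model for the Uploads

All parties know a random variable $\Omega$ that is independent of the data. It contains the shared randomness and the fading coefficients. Worker $n$ encodes $A_n$ arbitrarily, possibly with private randomness, and the server receives $Y_n$.

The uplinks are orthogonal. That is, the $Y_n$ are independent given the data and $\Omega$, and the law of $Y_n$ depends only on $(A_n,\Omega)$. The server maps $(Y_1,\dots,Y_N,\Omega)$ to a subspace of dimension at most $k$. We call this a *one-shot protocol*.

## IV. Algorithm Design and Minimax Analysis

**Condition 1 (Tail Profile).** The data satisfy $\|C\|\le1$ and $\lambda_{k+i}\le\tau_i$ for all $i\ge1$. The sequence $\tau$ is nonincreasing, vanishes for $i>d-k$, and has $0<\tau_1\le1/N$.

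**Condition 2 (Uplink Budgets).** For every distribution of $A_n$, we have $I(A_n;Y_n\mid\Omega)\le B_n\ln2$. The budgets $B_n=t_nd$ are positive integers, ordered so that $t_1\le\dots\le t_N$.

The bound $\|C\|\le1$ fixes the scale, and $\tau_1\le1/N$ permits leading eigenvalues as large as $N\tau_1$.

Condition 2 holds for a message of $B_n$ bits. It also covers the Rayleigh uplink of [1], with distance $\delta_n$, pathloss exponent $\alpha$, power budget $p_0$ and noise power $\sigma^2$. By Jensen's inequality, $L$ real channel usages carry at most $\frac L2\log_2(1+p_0\delta_n^{-\alpha}/\sigma^2)$ bits. Unequal distances thus give unequal budgets.

The minimax residual is
$$\mathcal R=\inf_{\text{protocols under Condition 2}}\ \ \sup_{\text{data under Condition 1}}\ \mathbb E\,\mu_1 .$$
Our upper bounds use error-free bits. They rely on the following comparison of local and global tails.

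**Lemma 1.** *Let $\psi$ be convex and nondecreasing on $[0,\infty)$, with $\psi(0)=0$. For every $r\ge1$,*
$$\sum_{n=1}^N\sum_{j=1}^r\psi\big(\lambda_{k+j}(C_n)\big)\le\sum_{i=1}^{Nr}\psi(\lambda_{k+i}).$$

*Proof:* See Appendix A.

### A. The Residual of Algorithm 1

**Theorem 1.** *Under Condition 1, the worst-case residual $\mathcal R_1$ of Algorithm 1 satisfies*
$$\max\Big\{\tau_1,\ \sum_{n=1}^N\tau_{ns}\Big\}\le\mathcal R_1\le\tau_1+\frac1s\sum_{i=1}^{Ns}\tau_i. \tag{3}$$
*The two sides differ by a factor of at most three. If $k\ge2$ and $d\ge k+N(k+s-1)$, the supremum of $\mu_1/\lambda_{k+1}$ over all datasets with $\lambda_{k+1}>0$ is exactly $N+1$.*

*Proof:* See Appendix B.

For $s=1$, the residual has order $\tau_1+\dots+\tau_N$. A direction can fall just below the cutoff at every worker and still dominate the pooled data.

### B. Improving Algorithm 1

Algorithm 2 adds a coarse, unbiased description of the eigenvalues below the cutoff. Let $\Gamma_1,\dots,\Gamma_L$ be shared standard Gaussian $d\times d$ matrices. The *sign sketch* of a symmetric matrix $X$ consists of $\|X\|_F$ and the $L$ bits $\operatorname{sign}\langle\Gamma_l,X\rangle$. It is decoded as
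$$\hat X=\sqrt{\frac\pi2}\,\frac{\|X\|_F}{L}\sum_{l=1}^L\operatorname{sign}\langle\Gamma_l,X\rangle\,\frac{\Gamma_l+\Gamma_l^T}{2}.$$

**Lemma 2.** *Let fixed symmetric matrices $X_n$ be sketched independently with lengths $L_n$. For every fixed $Q\in\mathbb R^{d\times m}$ with orthonormal columns,*
$$\mathbb E\Big\|Q^T\sum_n(\hat X_n-X_n)Q\Big\|\le4\Big(m\sum_n\frac{\|X_n\|_F^2}{L_n}\Big)^{1/2}.$$

*Proof:* See Appendix A.

> **Algorithm 2: One-shot PCA with sign sketches** (for $\|C\|\le1$ and accuracy $\zeta\in(0,1)$)
> 1. Worker $n$ selects $r_n\ge0$ and writes $C_n=H_n+R_n+D_n$, where $H_n=[C_n]_k$ and $H_n+R_n=[C_n]_{k+r_n}$.
> 2. It uploads a quantized head $\tilde H_n$ with $\|\tilde H_n-H_n\|\le\zeta/(2N)$, using (F2).
> 3. It uploads a sign sketch of $R_n$ of length $L_n$, with the norm rounded down to a multiple of $\zeta/(2N)$. It discards $D_n$.
> 4. The server outputs the span of the $k$ leading eigenvectors of $\hat C=\sum_n(\tilde H_n+\hat R_n)$.

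**Remark 1 (Link Budget).** Since $\|R_n\|_F\le\sqrt d$, worker $n$ sends at most $L_n+2kd\log_2(12N/\zeta)$ bits.

Rounding the norm amounts to sketching a smaller multiple of $R_n$ that lies within $\zeta/(2N)$ of $R_n$. Weyl's inequality gives $\mu_1\le\lambda_{k+1}+2\|\hat C-C\|$. Lemma 2 with $Q=I$ therefore yields
$$\mathbb E\,\mu_1\le\lambda_{k+1}+2\sum_n\|D_n\|+8\Big(d\sum_n\frac{\|R_n\|_F^2}{L_n}\Big)^{1/2}+2\zeta. \tag{4}$$
The cutoffs $r_n$ balance the discarded parts, which add linearly, against the sketching errors, which add in squares.

### C. The Minimax Residual

All our lower bounds for general protocols use a weighted block version of the instance in [11]. Fix $m\le N$, weights $w_1,\dots,w_m>0$, and integers $b_n\ge1$ with $k+k\sum_n(b_n-1)\le d$. Draw a standard Gaussian $V\in\mathbb R^{d\times k}$. Worker $n\le m$ receives
$$A_n=\sqrt{w_n/d}\;[G_{n,1},\dots,G_{n,b_n},0]. \tag{5}$$
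One block, at an independent and uniformly random position, equals $V$. The other blocks are fresh standard Gaussian $d\times k$ matrices. The remaining workers receive zero data.

Let $G$ collect $V$ and all fresh blocks, and put $\bar w=\sum_nw_n$. Then $C=G\Lambda G^T/d$, where the diagonal matrix $\Lambda$ has $k$ entries $\bar w$ and, for each $n$, $k(b_n-1)$ entries $w_n$. In particular $C\succeq\bar wVV^T/d$. Hence
$$\frac{\sigma_{\min}(G)^2}{d}\lambda_j(\Lambda)\le\lambda_j\le\frac{\|G\|^2}{d}\lambda_j(\Lambda),\qquad\sum_{j\le k}\mu_j\ge\frac{\bar w}{d}\|(I-P)V\|_F^2. \tag{6}$$

**Lemma 3.** *On the data (5), every protocol under Condition 2 satisfies*
$$\mathbb E\|PV\|_F^2\le\kappa kd,\qquad\kappa:=4\sum_{n\le m}\frac{t_n}{kb_n}+\frac{2k}d .$$
*If Condition 1 holds on an event $\mathcal G$ determined by $G$, then $\mathcal R\ge\bar w\big(1-\kappa-\sqrt{3\Pr[\mathcal G^c]}\big)$.*

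*Proof:* See Appendix C.

To state the main result, lay the tail eigenvalues end to end. Put $y_i=\tau_1+\dots+\tau_i$ and $y_0=0$. Define $g(y)=\tau_i$ for $y\in[y_{i-1},y_i)$, and $g(y)=0$ for $y\ge\sum_i\tau_i$. With $S_n=t_1+\dots+t_n$ and $S_0=0$, let
$$\Phi(\theta)=\sum_{n=0}^{N-1}g(\theta S_n),\qquad\theta^*=\min\{\theta>0:\Phi(\theta)\le\theta\}. \tag{7}$$
The minimum exists because $\Phi$ is nonincreasing and right-continuous. Also, $\tau_1\le\theta^*\le N\tau_1$.

**Theorem 2.** *Assume Conditions 1 and 2.*

1. *If $k\le d/16$, then $\mathcal R\ge\theta^*/576$.*
2. *If $t_1\ge4k\log_2(12N/\tau_1)$, then $\mathcal R\le23\,\theta^*$. Algorithm 2 attains this when worker $n$ sketches exactly those tail eigenvalues that exceed $2g(\theta^*S_n)$.*

*Proof:* See Appendix D.

Both proofs cut the tail into consecutive pieces of mass $\theta t_n$ and assign the largest eigenvalues to the weakest uplinks. For equal budgets, $\theta^*$ has a closed form up to constants, and the protocol needs no knowledge of the spectrum.

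**Corollary 1.** *Let every $t_n$ equal an integer $t$, and put $\nu=\big(\frac1t\sum_{i=1}^{N^2t}\tau_i^2\big)^{1/2}$. Then*
$$\max\{\tau_1,\nu\}\le\theta^*\le\tau_1+2\nu. \tag{8}$$
*Moreover, on every dataset with $\|C\|\le1$, Algorithm 2 with $r_n=Nt$ and $L_n=td$ satisfies*
$$\mathbb E\,\mu_1\le\lambda_{k+1}+10\Big(\frac1t\sum_{i=k+1}^{k+N^2t}\lambda_i^2\Big)^{1/2}+2\zeta. \tag{9}$$

*Proof:* See Appendix E.

Two consequences follow. First, eigenvalues beyond index $k+N^2t$ do not affect the order of the residual, however many there are. Second, a few distant workers do limited harm. Since $S_n\ge(n-m)t_{m+1}$, the value $\theta^*$ exceeds its value for the common budget $t_{m+1}$ by at most $m\tau_1$.

### D. The Exact Constant for Flat Spectra

**Theorem 3.** *Fix $N$, $k$ and $\tau\in(0,1/N]$, and let $\tau_i=\tau$ for all $i\le d-k$. Let every budget equal $B$, where $B/d\to\infty$ and $B/d^2\to0$ as $d\to\infty$. Then $\mathcal R\to N\tau$.*

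*Proof:* See Appendix F.

Without spectral decay, the ratio $N+1$ in Theorem 1 can thus be lowered to $N$, and no subquadratic budget lowers it further. The improvement comes from one worker sketching a resolvent of its local tail.

### E. Schatten Norms

For $p=2q$, the sum $\sum_j\mu_j^q$ is the $p$th power of the Schatten-$p$ norm of $(I-P)A$. Its minimum is $\mathrm{OPT}=\sum_{i>k}\lambda_i^q$.

The cases $q=1,2$ have a direct meaning. Take the risk $\|A^T(x-w)\|^2/(2NM)$ with a standard Gaussian teacher $w$, and evaluate it at $x=Pw$. The expected risk is proportional to $\sum_j\mu_j$. The expected squared norm of the gradient outside $\mathcal U$ is proportional to $\sum_j\mu_j^2$.

The next lemma turns a spectral guarantee for a larger subspace into a guarantee for all these sums.

**Lemma 4.** *For any PSD matrix $C$, every subspace $\mathcal Q$ contains a subspace $\mathcal U$ of dimension at most $k$ such that*
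$$\mu_j(\mathcal U)\le\max\{\lambda_{k+j},\ \mu_1(\mathcal Q)\}\quad\text{for all }j.$$

*Proof:* See Appendix G.

**Theorem 4.** *For each $q>0$ there are $\epsilon_q,c_q>0$ with the following property. Let $0<\epsilon\le\epsilon_q$, $0<\gamma\le1/(2N)$ and $d\ge(Nk/\epsilon)^{c_q}$. Let $B^*$ be the least common budget at which a one-shot protocol achieves $\sum_j\mu_j^q\le(1+\epsilon)\mathrm{OPT}$ with probability at least $2/3$ on every dataset with $\gamma\le\lambda_{k+1}\le\lambda_1\le1$. With $N_q=N^{(q-2)_+}$,*
$$\Omega_q\Big(\frac{kdN_q}{\epsilon}\Big)\le B^*\le O_q\Big(\frac{kdN_q}{\epsilon}\log\frac{Nk}{\epsilon\gamma}\Big).$$

*Proof:* See Appendix H.

For comparison, let Algorithm 1 upload $u$ vectors. Take $C_n=F_n+\rho E$, where $E,F_1,\dots,F_N$ are mutually orthogonal projections, $E$ has rank $k$, and each $F_n$ has rank $u$. As $\rho\uparrow1$, the relative error tends to $k(N^q-1)/(Nu)$. For the squared gradient ($q=2$), Algorithm 1 therefore needs $\Omega(Nk/\epsilon)$ vectors, whereas the equivalent of $O(k/\epsilon)$ vectors suffices.

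## V. Numerical Results

This section evaluates the proved formulas; no simulation was run. Let $\tau_i\propto(k+i)^{-a}$ with $a$ fixed and $d\ge k+N^2k$. The table gives the order of the residual divided by $\tau_1$. The Algorithm 1 columns follow from (3), and the last column is the guarantee (9) with $\zeta=\tau_1$.

| Decay | Algorithm 1, $s=1$, $N\le k$ | Algorithm 1, $s=k$ | Algorithm 2, $L_n=kd$ |
|---|---|---|---|
| $0\le a<1/2$ | $N$ | $N^{1-a}$ | $N^{1-2a}$ |
| $a=1/2$ | $N$ | $\sqrt N$ | $\sqrt{\log N}$ |
| $1/2<a<1$ | $N$ | $N^{1-a}$ | $1$ |
| $a=1$ | $N$ | $\log N$ | $1$ |
| $a>1$ | $N$ | $1$ | $1$ |

The last column adds one sign bit for each number that the scheme of [1] already uploads. For $a>1/2$, this removes the factor $N$.

With the FMNIST sizes in [1] ($d=784$, $k=500$, $N=6$) and a hypothetical decay $a=1$, (3) places $\mathcal R_1/\tau_1$ between $5.97$ and $6.98$. The constant in (9) is too loose to certify a gain for so few workers.

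## VI. Concluding Remarks

We determined how far the one-shot PCA stage of [1] can be improved. The minimax residual has the order of the fixed point (7). For decaying spectra, the possible gain can be of order $N$. For flat spectra, the ratio improves only from $N+1$ to $N$.

The results concern worst-case heterogeneous data, so they do not conflict with the experiments on homogeneous data in [1]. Our protocols are designed for communication, and their nets and dense sketches are expensive to compute. The sharp constant for general spectra and the logarithm in Theorem 4 remain open.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Let $\Pi$ project onto the orthogonal complement of the $k$ leading eigenvectors of $C$. Put $T_n=[\Pi C_n\Pi]_r$. Interlacing gives $\lambda_j(T_n)\ge\lambda_{k+j}(C_n)$ for $j\le r$.

The sum $T=\sum_nT_n$ has rank at most $Nr$ and satisfies $T\preceq\Pi C\Pi$. Hence $\operatorname{tr}\psi(T)\le\sum_{i\le Nr}\psi(\lambda_{k+i})$.

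It remains to use Rotfel'd's inequality $\sum_n\operatorname{tr}\psi(T_n)\le\operatorname{tr}\psi(T)$. To verify it, let $F=[T_1^{1/2},\dots,T_N^{1/2}]$. The matrix $F^TF$ has diagonal blocks $T_n$ and the same nonzero eigenvalues as $T$. Apply Jensen's inequality to its diagonal entries in a basis that diagonalizes each block. ∎

*Lemma 2.* Omit zero matrices. Symmetrization cannot increase the norm in question, so we bound the estimator before that step.

Put $\bar X_n=X_n/\|X_n\|_F$ and write $\Gamma_{n,l}=g_{n,l}\bar X_n+\Gamma_{n,l}^\perp$. The two terms are independent. Thus $\operatorname{sign}(g_{n,l})\Gamma_{n,l}^\perp$ is standard Gaussian on the hyperplane orthogonal to $X_n$. The error of worker $n$ equals
$$\xi_nX_n+\sqrt{\frac{\pi}{2L_n}}\,\|X_n\|_FZ_n,\qquad\xi_n=\frac{\sqrt{\pi/2}}{L_n}\sum_l|g_{n,l}|-1,$$
where $Z_n$ is standard Gaussian on that hyperplane.

Let $v^2=\frac\pi2\sum_n\|X_n\|_F^2/L_n$. The $\xi_n$ are independent and centered, with variance at most $\pi/(2L_n)$. Hence $\mathbb E\|\sum_n\xi_nX_n\|_F\le v$.

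Add to each $Z_n$ an independent standard Gaussian multiple of $\bar X_n$. By Jensen's inequality, this can only increase the expected norm of the compressed sum of the second terms. That sum becomes $v$ times a standard Gaussian $m\times m$ matrix, so (F1) bounds its expected norm by $2v\sqrt m$. The claim follows from $3\sqrt{\pi/2}<4$. ∎

## Appendix B: Proof of Theorem 1

*Upper bound.* Since $H\preceq C$,
$$\mu_1\le\lambda_{k+1}(H)+\|C-H\|\le\lambda_{k+1}+\sum_n\lambda_{k+s}(C_n)\le\lambda_{k+1}+\frac1s\sum_{i\le Ns}\lambda_{k+i}.$$
The last step uses Lemma 1 with $\psi(x)=x$ and $r=s$. This proves the right side of (3) and the ratio bound $N+1$. The factor three follows from $\frac1s\sum_{i\le Ns}\tau_i\le\tau_1+\sum_{n<N}\tau_{ns}$.

*Lower bound in (3).* A dataset with $k+1$ eigenvalues equal to $\tau_1$ gives $\mathcal R_1\ge\tau_1$ by (1). For the other term, assume $\tau_s>0$.

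Choose a unit vector $v$, a projection $E$ of rank $k-1$, and a rank-$s$ projection $F_n$ for each $n$ with $\tau_{ns}>0$. They can be mutually orthogonal because such $n$ satisfy $ns\le d-k$. For $0<\rho<1$, set
$$C_n=\tau_1E+\tau_{ns}(F_n+\rho vv^T).$$
Then $\|C\|\le N\tau_1\le1$ and $\lambda_{k+i}\le\tau_{s\lceil i/s\rceil}\le\tau_i$. No worker uploads $v$, and $H$ has rank at least $k$. The output is therefore orthogonal to $v$, and $\mu_1\ge\rho\sum_n\tau_{ns}$. Let $\rho\uparrow1$.

*The ratio $N+1$.* Choose unit vectors $e,v$, a projection $E$ of rank $k-2$, and projections $F_n$ of rank $k+s-1$, all mutually orthogonal.

For $\Theta\ge2$, put $z_{1,2}=\Theta e\pm\sqrt{\rho/2}\,v$. For $n\le2$, let $v_n$ be a unit vector in $\operatorname{span}(e,v)$ orthogonal to $z_n$. For $n\ge3$, put $z_n=0$ and $v_n=v$. Set
$$C_n=z_nz_n^T+2E+F_n+\rho v_nv_n^T.$$
Then $\lambda_{k+1}=1$. No $v_n$ is uploaded, so
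$$H=2\Theta^2ee^T+2NE+F'+\rho vv^T$$
for a nonzero projection $F'\preceq\sum_nF_n$. The $k$ leading eigenvectors of $H$ are orthogonal to $v$. Hence $\mu_1\ge v^TCv=\rho+\rho\sum_n\langle v_n,v\rangle^2$, which tends to $N+1$ as $\Theta\to\infty$ and $\rho\uparrow1$. ∎

## Appendix C: Proof of Lemma 3

Let $J_n$ be the position of $V$ in (5). Given any value of $J_n$, the blocks of worker $n$ are independent standard Gaussians. Thus $J_n$ is independent of $(A_n,Y_n,\Omega)$. It is also independent of $(V,\Omega)$. Therefore
$$I(V;Y_n\mid\Omega)\le I(V;Y_n\mid\Omega,J_n)=\frac1{b_n}\sum_jI(G_{n,j};Y_n\mid\Omega)\le\frac{I(A_n;Y_n\mid\Omega)}{b_n}\le\frac{t_nd}{b_n}.$$
The second inequality uses the independence of the blocks.

The $Y_n$ are independent given $(V,\Omega)$, and workers with zero data reveal nothing. Hence $I(V;Y_1,\dots,Y_N,\Omega)\le\sum_{n\le m}t_nd/b_n$.

For an independent copy $V'$ and a given $P$, the variable $\|PV'\|_F^2$ is chi-squared with at most $k^2$ degrees of freedom. Thus $\ln\mathbb E\,e^{\|PV'\|_F^2/4}\le k^2/2$. Applying (F3) to $\|PV\|_F^2/4$ proves the first claim.

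By (6), $\mu_1\ge\bar w\|(I-P)V\|_F^2/(kd)$. Cauchy–Schwarz and $\mathbb E\|V\|_F^4\le3(kd)^2$ now give
$$\mathbb E[\mu_1\mathbf 1_{\mathcal G}]\ge\bar w\big(1-\kappa-\sqrt{3\Pr[\mathcal G^c]}\big).$$
The worst-case expected residual under Condition 1 is at least the left side. ∎

## Appendix D: Proof of Theorem 2

*Lower bound.* Fix $0<\theta<\theta^*$. By (1), $\mathcal R\ge\tau_1$, so we may assume $\tau_1\le\theta/32$. Put $a_n=g(\theta S_n)$. Then $a_0=\tau_1$ and $a_0+\dots+a_{N-1}>\theta$.

Let $m\le N$ be the largest integer with $a_0+\dots+a_{m-1}\le\theta/16$. Then $1\le m<N$. Maximality gives $a_m>0$ and
$$a_1+\dots+a_m>\theta/16-\tau_1\ge\theta/32. \tag{10}$$

For $0\le n\le m$, define $i_n$ by $y_{i_n-1}\le\theta S_n<y_{i_n}$. Thus $a_n=\tau_{i_n}$ and $i_m\le d-k$. The sets $I_n=\{i_{n-1}+1,\dots,i_n\}$, for $1\le n\le m$, are disjoint and may be empty. They satisfy
$$\theta t_n<y_{i_n}-y_{i_{n-1}-1}\le(|I_n|+1)\,a_{n-1}. \tag{11}$$

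Use the data (5) with $w_n=a_n/9$ and $b_n=\lfloor|I_n|/k\rfloor+1$. Then $k(b_n-1)\le|I_n|$, so $G$ has at most $d$ columns. Also $kb_n\ge|I_n|+1$, and (11) gives
$$\kappa\le\frac4\theta\sum_{n=1}^ma_{n-1}+\frac{2k}d\le\frac38 .$$

Let $\mathcal G=\{\|G\|\le3\sqrt d\}$. By (F1), $\Pr[\mathcal G^c]\le e^{-d/2}\le e^{-8}$.

We check Condition 1 on $\mathcal G$. Assign the fresh columns of worker $n$ to distinct indices $i\in I_n$. Each such index has $9w_n\le\tau_i$, so $9\lambda_{k+i}(\Lambda)\le\tau_i$ for all $i$. Moreover, $9\bar w\le N\tau_1\le1$. Condition 1 now follows from (6).

Lemma 3 and (10) give $\mathcal R\ge\bar w/2\ge\theta/576$. Let $\theta\uparrow\theta^*$.

*Upper bound.* Now put $\theta=\theta^*$ and $a_n=g(\theta S_n)$, so that $a_0+\dots+a_{N-1}\le\theta$. Take $\zeta=\tau_1$. By Remark 1, the budget allows $L_n\ge t_nd/2$. The cutoff rule gives
$$\sum_n\|D_n\|\le2\sum_{n=1}^Na_n\le2\theta.$$

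Define
$$\psi(x)=\max_{1\le n\le N}\frac{x(x-a_n)_+}{t_n}.$$
This function is convex and nondecreasing, and $\psi(0)=0$. If $x>2a_n$, then $x^2/t_n\le2\psi(x)$. Lemma 1 with $r=d$ yields
$$\sum_n\frac{\|R_n\|_F^2}{t_n}\le2\sum_i\psi(\tau_i)=2\int_0^\infty\max_{1\le l\le N}\frac{(g(y)-a_l)_+}{t_l}\,dy.$$

For $y\in[\theta S_{n-1},\theta S_n)$, we have $g(y)\le a_{n-1}$, so the terms with $l<n$ vanish. The other terms are at most $a_{n-1}/t_n$, because the budgets are ordered. For $y\ge\theta S_N$, all terms vanish. The integral is therefore at most $\theta\sum_{n=1}^Na_{n-1}\le\theta^2$.

Substituting into (4) gives $\mathbb E\,\mu_1\le3\tau_1+4\theta+16\theta\le23\theta$. ∎

## Appendix E: Proof of Corollary 1

Put $D=N^2t$. Then $\int_0^{y_D}g=t\nu^2$ and $N\tau_D\le\nu$. Cauchy–Schwarz gives $y_D\le Nt\nu$. Since $g$ is nonincreasing,
$$\frac1{\theta t}\int_0^{N\theta t}g\le\Phi(\theta)\le\tau_1+\frac1{\theta t}\int_0^{N\theta t}g.$$
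The left inequality gives $\Phi(\nu)\ge\nu$. Thus $\Phi(\theta)>\theta$ for $\theta<\nu$, and $\theta^*\ge\nu$.

The integral is at most $t\nu^2+N\theta t\tau_D$, so $\Phi(\theta)\le\tau_1+\nu^2/\theta+\nu$. At $\theta=\tau_1+2\nu$, this is at most $\theta$. This proves (8).

For (9), define $\nu$ using the actual tail $\lambda_{k+i}$. Lemma 1 with $\psi(x)=x^2$ and $r=Nt$ gives $\sum_n\|R_n\|_F^2\le t\nu^2$. Also $\|D_n\|^2\le\|R_n\|_F^2/(Nt)$, so Cauchy–Schwarz gives $\sum_n\|D_n\|\le\nu$. Substitute both bounds into (4). ∎

## Appendix F: Proof of Theorem 3

*Lower bound.* Fix $\eta>0$. Use (5) with $m=N$, $w_n=\tau/(1+\eta)^2$ and $b_n=b$, where $B/d=o(b)$ and $b=o(d)$. Then $\kappa\to0$.

By (F1), the event $\|G\|\le(1+\eta)\sqrt d$ has probability tending to one. On it, (6) implies Condition 1. Lemma 3 gives $\liminf\mathcal R\ge N\tau/(1+\eta)^2$. Let $\eta\downarrow0$.

*Upper bound.* Fix $\eta\in(0,1)$. Write $C_n=H_n+T_n$ with $H_n=[C_n]_k$, so $0\preceq T_n\preceq\tau I$. Each worker quantizes $H_n$ deterministically with $O(d)$ bits, by (F2). The server obtains a PSD matrix $\tilde H$ of rank at most $Nk$ with $\|\tilde H-\sum_nH_n\|\le\eta\tau$. Write $\tilde H=FF^T$, and let $Q$ be an orthonormal basis of its range.

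Worker 1 forms $\Xi=(1+\eta)\tau I-T_1$, which satisfies $\eta\tau I\preceq\Xi\preceq2\tau I$. It uploads a sign sketch of $X=\Xi^{-1}$ of length $L=\lceil B/2\rceil$. It rounds the norm down with error at most $1/d$, using $O(\log d)$ bits. These uploads fit the budget for large $d$.

Put $\delta=2\tau\|Q^T(\hat X-X)Q\|$. Since $\|X\|_F\le\sqrt d/(\eta\tau)$, Lemma 2 gives
$$\mathbb E\,\delta\le\frac8\eta\sqrt{\frac{Nkd}{L}}+\frac{2\tau}{d}\longrightarrow0.$$

Let $K=F^TXF$ and $\hat K=F^T\hat XF$. Because $X\succeq I/(2\tau)$, we have $(1-\delta)K\preceq\hat K\preceq(1+\delta)K$. The server computes the projection $Z$ onto the $k$ leading eigenvectors of $\hat K$ and outputs $\operatorname{range}(FZ)$.

The matrix $\tilde H-\Xi\preceq C-\tau I$ has at most $k$ positive eigenvalues. By Sylvester's law of inertia, $\Xi^{-1/2}\tilde H\Xi^{-1/2}$ has at most $k$ eigenvalues above one. It has the same nonzero eigenvalues as $K$, so $\lambda_{k+1}(K)\le1$. For $\delta\le1/2$, it follows that
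$$\|(I-Z)K(I-Z)\|\le\frac{1+\delta}{1-\delta}\le1+4\delta.$$

If a unit vector $x$ is orthogonal to the output, then $ZF^Tx=0$. Therefore
$$x^T\tilde Hx=\|(I-Z)F^T\Xi^{-1/2}\,\Xi^{1/2}x\|^2\le(1+4\delta)\,x^T\Xi x.$$
Using $\Xi+T_1=(1+\eta)\tau I$, we obtain
$$x^TCx\le x^T(\tilde H+T_1)x+\eta\tau+(N-1)\tau\le(N+2\eta)\tau+8\tau\delta.$$
If $\delta>1/2$, then $\mu_1\le1<2\delta$. Since $\tau\le1/2$, both cases give $\mu_1\le(N+2\eta)\tau+4\delta$. Take expectations, let $d\to\infty$, and then let $\eta\downarrow0$. ∎

## Appendix G: Proof of Lemma 4

Put $\beta=\mu_1(\mathcal Q)$ and $\varphi(x)=x^T(C-\beta I)x$. Then $\varphi\le0$ on $\mathcal Q^\perp$.

Let $\mathcal E$ be spanned by the eigenvectors of $C$ with index $i>k$ and eigenvalue $\lambda_i>\beta$. Put $\mathcal F=\mathcal E^\perp$. Both spaces are invariant under $C$, and $\varphi$ has at most $k$ positive eigenvalues on $\mathcal F$.

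Let $\mathcal N_0$ be the projection of $\mathcal Q^\perp$ onto $\mathcal F$. Removing the component in $\mathcal E$ cannot increase $\varphi$, so $\varphi\le0$ on $\mathcal N_0$.

We extend $\mathcal N_0$ by a standard argument for indefinite forms. Split $\mathcal F=\mathcal F_+\oplus\mathcal F_0\oplus\mathcal F_-$ by the signs of the eigenvalues of $\varphi$. The space $\mathcal N_0+\mathcal F_0$ is the sum of $\mathcal F_0$ and the graph of a linear map from a subspace of $\mathcal F_-$ into $\mathcal F_+$. This map is a contraction for the norms $|\varphi|^{1/2}$. Extend it by zero on the $|\varphi|$-orthogonal complement of its domain.

We obtain $\mathcal N_0\subseteq\mathcal N\subseteq\mathcal F$ with $\varphi\le0$ on $\mathcal N$. The codimension of $\mathcal N$ in $\mathcal F$ is $\dim\mathcal F_+\le k$.

Set $\mathcal U=(\mathcal E\oplus\mathcal N)^\perp$. Its dimension is at most $k$, and $\mathcal U\subseteq\mathcal Q$ because $\mathcal Q^\perp\subseteq\mathcal E\oplus\mathcal N$. The compression of $C$ to $\mathcal U^\perp$ is block diagonal. Its eigenvalues on $\mathcal E$ are the $\lambda_{k+j}$ that exceed $\beta$, and those on $\mathcal N$ are at most $\beta$. ∎

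## Appendix H: Proof of Theorem 4

*Upper bound.* Let $c$ be a large constant depending on $q$. Put
$$t=\lceil ckN_q/\epsilon\rceil,\qquad\eta=\epsilon/c,\qquad\zeta=\eta\gamma t^{-1/q},\qquad\beta=(2N_q\mathrm{OPT}/t)^{1/q}.$$
Then $\zeta\le\eta\beta$. The value $\beta$ is used only in the analysis. The uploads in Steps 1 and 2 are sent together.

*Step 1: a larger subspace.* Run Algorithm 2 as in (9), with target rank $t$ in place of $k$. Call its output $\mathcal Q$. Since $t\ge2k$, we have $\lambda_{t+1}\le\beta$. Moreover,
$$\frac1t\sum_{i=t+1}^{t+N^2t}\lambda_i^2\le\beta^2.$$
For $q\le2$, this follows from $\lambda_i^2\le\beta^{2-q}\lambda_i^q$. For $q>2$, the power-mean inequality bounds the left side by $N^2(\mathrm{OPT}/(N^2t))^{2/q}\le\beta^2$. By (9) and Markov's inequality, $\mu_1(\mathcal Q)\le130\beta$ with probability at least $0.9$.

*Step 2: a small sketch.* Let $r=k+\lceil t(N/\eta)^q\rceil$ and $C'=\sum_n[C_n]_r$. Since $\lambda_{r+1}(C_n)\le\lambda_{r+1}\le\eta\beta/N$,
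$$C'\preceq C\preceq C'+\eta\beta I.$$

Let $\Psi$ be an independent shared $m\times d$ Gaussian matrix with entry variance $1/m$, where $m=O((t+Nr)/\eta^2)$. By (F1), with probability at least $0.9$ it preserves all squared norms on $\mathcal Q+\operatorname{range}(C')$ within factors $1\pm\eta$. Assume this event and the event of Step 1.

Worker $n$ uploads a PSD approximation of $\Psi[C_n]_r\Psi^T$ with error at most $\zeta/N$. This matrix has norm at most two, so $O(m^2\log(N/\zeta))$ bits suffice. Let $\tilde C$ be the sum of these uploads.

For $\mathcal U\subseteq\mathcal Q$, let $\tilde\mu_j(\mathcal U)$ be the residual eigenvalues of $\tilde C$ for the subspace $\Psi\mathcal U$. The embedding preserves the form $y\mapsto\operatorname{dist}(C'^{1/2}y,\mathcal U)^2$ within factors $1\pm\eta$. Hence, simultaneously for all such $\mathcal U$ and all $j$,
$$(1-\eta)\mu_j(\mathcal U)-2\eta\beta\le\tilde\mu_j(\mathcal U)\le(1+\eta)\mu_j(\mathcal U)+\eta\beta. \tag{12}$$

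*Step 3: selection.* The server applies Lemma 4 to $\tilde C$ and $\Psi\mathcal Q$. It outputs the preimage $\mathcal U\subseteq\mathcal Q$ of the resulting subspace. Apply (12) to $\mathcal U$, $\mathcal Q$ and $\{0\}$. This gives
$$\mu_j(\mathcal U)\le\frac{1+2\eta}{1-\eta}\max\{\lambda_{k+j},130\beta\}. \tag{13}$$

Let $J$ be the number of $j$ with $\lambda_{k+j}>130\beta$. Use (13) for $j\le J+k$, and use $\mu_j\le\lambda_j$ for $j>J+k$. Then
$$\sum_j\mu_j^q\le\Big(\frac{1+2\eta}{1-\eta}\Big)^q\big(\mathrm{OPT}+k(130\beta)^q\big)\le(1+\epsilon)\mathrm{OPT}$$
for large enough $c$. The success probability is at least $0.8$.

For large enough $c_q$, we have $m^2\le d$. Each worker then sends $O(td\log(N/\zeta))$ bits, as claimed.

*Lower bound.* Take $m=N$ if $q\ge2$, and $m=2$ otherwise. Then $m^{q-2}\ge N_q/4$. Put
$$c'=\frac{0.75^q-0.525^q}{2\cdot1.05^q},\qquad b=\Big\lfloor\frac{c'm^{q-1}}{2\epsilon}\Big\rfloor .$$
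For small enough $\epsilon_q$, we have $b\ge2$. Use (5) with $b_n=b$ and $w_n=1/(1.05m)$.

Suppose that the common budget satisfies $B\le kdb/(1600m)$. For large enough $c_q$, we have $\kappa\le1/200$. By (F1), all squared singular values of $G/\sqrt d$ lie in $[0.95,1.05]$ with probability at least $0.95$. By Lemma 3 and Markov's inequality, $\|PV\|_F^2\le0.05kd$ with probability at least $0.9$.

On the intersection of these events, (6) gives $1/(2N)\le\lambda_{k+1}\le\lambda_1\le1$, so the dataset is admissible. It also gives
$$\mathrm{OPT}\le mkb\,(1.05\bar w/m)^q,\qquad\lambda_{k+1}\le0.525\bar w,\qquad\mu_1\le1.05\bar w,\qquad\sum_{j\le k}\mu_j\ge0.9k\bar w.$$
The last two bounds imply that at least half of $\mu_1,\dots,\mu_k$ are at least $0.75\bar w$. Every difference $\mu_j^q-\lambda_{k+j}^q$ is nonnegative by (1). Therefore
$$\frac{\sum_j\mu_j^q-\mathrm{OPT}}{\mathrm{OPT}}\ge\frac{c'm^{q-1}}b\ge2\epsilon.$$

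With probability at least $0.85$, the dataset is admissible and the protocol fails. This contradicts the required success probability. Hence $B^*\ge kdb/(1600m)=\Omega_q(kdN_q/\epsilon)$. ∎
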